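# An exact condition on the parameters of viscosity methods for accretive operators under a uniformly Gâteaux differentiable norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $x_{n+1}:=\alpha_nCx_n+(1-\alpha_n)J_{r_n}x_n$, where $J_r$ is the resolvent of an m-accretive operator $A$ in a Banach space with a uniformly Gâteaux differentiable norm. We assume that $C$ is a contraction of the closure of the domain of $A$, that this closure is convex, and that $J_\lambda C\bar x\to\bar x$ as $\lambda\to\infty$ for some $\bar x$. We find a scalar condition on $(\alpha_n)$ and $(r_n)$ that is necessary and sufficient for strong convergence on all such problems. No growth or regularity is assumed of either sequence. In particular, the condition is sufficient in uniformly smooth spaces. For a class of sparse random parameters it yields a sharp threshold which exponential sums do not detect.

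*MSC:* 47H06; 47J25; 46B03

*Keywords:* Viscosity method; Accretive operator; Uniformly Gâteaux differentiable norm; Martingale; Renorming

## 1. Introduction

Let $A$ be an m-accretive operator with domain $D_A$ in a real Banach space $X$, and write $J_r:=(\mathrm{Id}+rA)^{-1}$. Let $E\supset D_A$ be closed and convex, and let $C:E\to E$ be a contraction with constant $\varrho<1$. We ask for which sequences $(\alpha_n)\subset[0,1)$ and $(r_n)\subset(0,\infty)$ the method
$$x_{n+1}:=\alpha_nCx_n+(1-\alpha_n)J_{r_n}x_n,\qquad x_0\in E,\tag{1.1}$$
converges strongly to a zero of $A$. The following hypotheses on the data will be used.

- **(H1)** The norm of $X$ is uniformly Gâteaux differentiable.
- **(H2)** There is $\bar x\in E$ such that $J_\lambda C\bar x\to\bar x$ as $\lambda\to\infty$.
- **(H3)** $E=\overline{D_A}$.

The point $\bar x$ in (H2) is unique, and it is a zero of $A$ because the graph of $A$ is closed. Both (H1) and (H2) hold if $X$ is uniformly smooth and $A^{-1}(0)\ne\emptyset$. Under (H1), nothing is lost by assuming (H2): if it fails, no parameters with $\sum\alpha_n=\infty$ make (1.1) converge to a zero (Lemma 2.2). Hypothesis (H3) holds, for instance, whenever $A$ is densely defined.

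The method originates in the work of Halpern [7] and of Kamimura and Takahashi [8]. Strong convergence in Banach spaces was proved by Domínguez Benavides, López Acedo and Xu [6], Maingé [10], Aoyama and Toyoda [1], and Xu et al. [18]. Hypotheses (H1) and (H2) follow Shioji and Takahashi [15]. All these papers give sufficient conditions on the parameters. For the continuous-time analogue, Cominetti, Peypouquet and Sorin [4] showed that irregular parameters can destroy convergence.

To state the exact condition, put $t_n:=r_0+\dots+r_n$. A *block* is a finite set $I$ of consecutive positive integers, and $\alpha(I):=\sum_{k\in I}\alpha_k$. The block is *short* if
$$\sum_{k\in I}(\alpha_k+r_k^2)\le1 .$$
We write $I\to\infty$ for $\min I\to\infty$. Limit statements about short blocks are regarded as true when there are only finitely many such blocks.

Let $\xi_1,\xi_2,\dots$ be independent symmetric random signs. A *schedule* is a sequence $\tau_1\le\dots\le\tau_N$ in which $\tau_i$ is a real function of $\xi_1,\dots,\xi_{i-1}$. For a set $\mathcal F$ of real functions on $\mathbb R$, put
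$$R_N(\mathcal F):=\sup_{\text{schedules}}\ \mathbb E\,\sup_{f\in\mathcal F}\Big|\sum_{i=1}^N\xi_if(\tau_i)\Big| .$$
This is the sequential Rademacher complexity of Rakhlin, Sridharan and Tewari [13], restricted to nondecreasing times. A nonempty translation-invariant set $\mathcal F$ is a *test family* if

- **(T1)** for some $M\ge1$, every $f\in\mathcal F$ is $M$-Lipschitz and satisfies $|f|\le M$ and $|\int_a^bf|\le M$ for all $a<b$;
- **(T2)** $R_N(\mathcal F)/N\to0$.

Our condition is the following.

> **(P)** $\alpha_n\to0$, $\sum\alpha_n=\infty$, and for every test family $\mathcal F$,
> $$\sup_{f\in\mathcal F}\Big|\sum_{k\in I}\alpha_kf(t_k)\Big|\to0\quad\text{as }I\to\infty\text{ through short blocks.}$$

The main result, Theorem 4.2, says that (1.1) converges strongly to $\bar x$ for all data satisfying (H1)–(H3) if and only if (P) holds. Necessity refers to this whole class. The spaces constructed in its proof need not be reflexive, and for uniformly smooth spaces alone we claim only sufficiency. When $\alpha_n/r_n^2\to0$, hypothesis (H3) is not needed, so the strong convergence theorems of [10] are recovered. In Section 5 we decide (P) for sparse random parameters and show that it cannot be replaced by the corresponding condition on exponential sums.

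## 2. Preliminaries

Under (H1) the normalized duality map $J$ is single valued and norm-to-weak$^*$ uniformly continuous on bounded sets (see [3]). Thus, for a fixed $u\in X$,
$$\kappa(\delta):=\sup\{|\langle u,Jx-Jx'\rangle|:\|x\|\le2,\ \|x-x'\|\le\delta\}\to0\quad(\delta\to0).$$
Convexity of the squared norm gives
$$2\langle y,Jx\rangle\le\|x+y\|^2-\|x\|^2\le2\langle y,J(x+y)\rangle.\tag{2.1}$$
If $v\in Aw$, then $w=J_r(w+rv)$, and hence
$$\|J_rx-w\|\le\|x-w\|+r\|v\|.\tag{2.2}$$

**Remark 2.1** (*See Reich [14], Takahashi and Ueda [17]*). Let $A^{-1}(0)\neq\emptyset$. If $X$ is uniformly smooth, then $Qx:=\lim_{\lambda\to\infty}J_\lambda x$ exists for every $x$ and defines the sunny nonexpansive retraction onto $A^{-1}(0)$. So (H2) holds, with $\bar x$ the fixed point of $Q\circ C$. The same is true if $X$ is reflexive, satisfies (H1) and has the fixed point property for nonexpansive mappings. According to the preprint [11], the last property follows from reflexivity; our proofs do not use this.

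**Remark 2.2.** Let $\theta>0$. A block on which $\sum(\alpha_k+r_k^2)\le W$ is a disjoint union of at most $1+W/\theta$ blocks on which this sum is at most $\theta$, and at most $W/\theta$ single indices. To see this, remove the longest initial segment with sum at most $\theta$, remove the next index, and repeat.

**Remark 2.3.** For $\omega>0$ the translates of $t\mapsto\cos\omega t$ form a test family, since $\mathbb E|\sum_i\xi_ie^{\mathrm i\omega\tau_i}|^2=N$.

Next, let $\mathcal G$ be a translation-invariant, uniformly bounded and uniformly Lipschitz family satisfying (T2). For $T>0$ put $G^T(s):=T^{-1}\int_s^{s+T}G$. Then $\{G-G^T:G\in\mathcal G\}$ is a test family. Indeed, its complexity is at most $2R_N(\mathcal G)$, and $|\int_a^b(G-G^T)|\le T\|G\|_\infty$.

In Hilbert spaces the next estimate goes back to Brézis and Lions [2]. The proof compares Kobayashi's recursion [9] with an explicit solution, in the spirit of [5].

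**Lemma 2.1.** *Let $p_k=J_{s_k}p_{k-1}$ and $\|p_k-p_0\|\le D$ for $1\le k\le n$. Then the element $v:=(p_{n-1}-p_n)/s_n$ of $Ap_n$ satisfies $\|v\|\le D(\sum_{k=1}^ns_k^2)^{-1/2}$.*

**Proof.** Put $d_{k,l}:=\|p_k-p_l\|$. Accretivity gives
$$(s_k+s_l)d_{k,l}\le s_ld_{k-1,l}+s_kd_{k,l-1}\qquad(1\le k<l\le n).$$
Define
$$\varphi_k(\omega):=\prod_{j=1}^k(1-\mathrm i\omega s_j)^{-1},\qquad h_{k,l}:=\frac2\pi\int_0^\infty\operatorname{Im}(\overline{\varphi_k}\varphi_l)\frac{d\omega}\omega .$$
Since $\varphi_{k-1}=(1-\mathrm i\omega s_k)\varphi_k$, the $h_{k,l}$ satisfy the same recursion with equality. Clearly $h_{k,k}=0$. For $l\ge1$, $\varphi_l$ is the characteristic function of a positive random variable, so $h_{0,l}=1$ by Dirichlet's integral. Induction on $k+l$ gives $d_{k,l}\le Dh_{k,l}$ for $k\le l$. Finally,
$$h_{n-1,n}=\frac{2s_n}\pi\int_0^\infty|\varphi_n|^2d\omega\le\frac{2s_n}\pi\int_0^\infty\frac{d\omega}{1+\omega^2\sum s_k^2}=\frac{s_n}{(\sum s_k^2)^{1/2}}.\qquad\square$$

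**Lemma 2.2.** *Assume (H1) and $\sum\alpha_n=\infty$. If (1.1) converges strongly to a zero $\bar x$ of $A$, then (H2) holds.*

**Proof.** After a translation and a dilation, $\bar x=0$ and $u:=C0$ has norm at most $1$. Put $z:=J_\lambda u$ and $y_k:=J_{r_k}x_k$. Then $\|z\|\le1$, and $\|z\|^2\le\langle u,Jz\rangle$ by accretivity. By (2.2), $\|y_k-z\|\le\|x_k-z\|+2r_k/\lambda$. Since $Cx_k-y_k\to u$, (2.1) and (H1) give
$$\|x_{k+1}-z\|^2\le\|y_k-z\|^2+2\alpha_k(\delta_k-\|z\|^2),$$
where $\delta_k\to0$ does not depend on $\lambda$. Summing over $k\le n$ and letting $\lambda\to\infty$, we get
$$2\limsup_{\lambda\to\infty}\|J_\lambda u\|^2\sum_{k\le n}\alpha_k\le(\|x_0\|+1)^2+2\sum_{k\le n}\alpha_k\delta_k .$$
Divide by $\sum_{k\le n}\alpha_k$ and let $n\to\infty$. $\square$

## 3. Strong convergence results

Suppose that $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Maingé [10, Theorem 3.6] proved convergence of (1.1) in uniformly smooth spaces when
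$$\inf r_n>0,\qquad\frac{\alpha_n}{\alpha_{n-1}}\to1,\qquad\frac1{\alpha_n}\Big(1-\frac{r_{n-1}}{r_n}\Big)\to0 .$$
(The assumption $\alpha_n\to0$ is used there in the proof.) Aoyama and Toyoda [1] need only $\inf r_n>0$, for constant $C$ in a uniformly convex space satisfying (H1). They also allow a range condition in place of m-accretivity, which we do not. Their work was extended to contractions in [18]. For resolvents of equilibrium problems, vanishing $r_n$ are treated in [19] through the ratio $\alpha_n/r_n^2$.

In this section we assume (H1) and (H2) and prove that (P) is sufficient under (H3). We first reduce to constant $C$, as in Suzuki [16]. Let $(x_n')$ be generated by (1.1) with the constant map $u:=C\bar x$ and $x'_0:=\bar x$. Then
$$\|x_{n+1}-x'_{n+1}\|\le(1-(1-\varrho)\alpha_n)\|x_n-x_n'\|+\varrho\alpha_n\|x'_n-\bar x\| .$$
If $\sum\alpha_n=\infty$, it follows that $x_n'\to\bar x$ implies $x_n\to\bar x$. After a translation and a dilation we may therefore suppose that
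$$\bar x=x_0=0,\qquad C\equiv u,\qquad\|u\|\le1 .$$
Put
$$y_k:=J_{r_k}x_k,\qquad a_k:=\langle u,Jy_k\rangle,\qquad d_k(z):=\|y_k-z\|^2 .$$
Then $\|y_k\|\le\|x_k\|\le1$, $|a_k|\le1$ and $\|x_{k+1}-y_k\|\le2\alpha_k$. For $\|z\|\le1$,
$$d_k(z)\le4,\qquad\big|\|x_k-z\|^2-d_{k-1}(z)\big|\le8\alpha_{k-1}.\tag{3.1}$$

For every $\varepsilon>0$ there are $\lambda>0$ and $z$ with $\|z\|\le1$ such that
$$\langle u,Jy\rangle\le\varepsilon+\lambda\langle v,J(y-z)\rangle\qquad(v\in Ay,\ \|y\|\le1).\tag{3.2}$$
Indeed, let $z=J_\lambda u$. Accretivity gives $\langle u-z,J(y-z)\rangle\le\lambda\langle v,J(y-z)\rangle$, and by (H2) we can choose $\lambda$ so that $2\|z\|+\kappa(\|z\|)\le\varepsilon$.

**Lemma 3.1.** *Suppose that $\alpha_n\to0$, $\sum\alpha_n=\infty$ and*
$$\limsup_{I\to\infty}\sum_{k\in I}\alpha_ka_k\le0\tag{3.3}$$
*along short blocks. Then $x_n\to0$.*

**Proof.** We first extend (3.3) to all blocks with $\alpha(I)\le2$. Fix $\varepsilon>0$ and take $\lambda$ from (3.2). Choose $V,\delta>0$ with $4\lambda V^{-1/2}\le\varepsilon$ and $\kappa(2\delta)\le\varepsilon$. Cut $I$ into consecutive pieces $I_1,I_2,\dots$, closing each piece as soon as $\sum r_k^2$ over it reaches $V$.

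Suppose that $i\ge2$ and $\alpha(I_{i-1}\cup I_i)\le\delta$. Let $m:=\min I_{i-1}$, $k\in I_i$ and $y:=J_{r_k}\cdots J_{r_m}x_m$. Then $\|y\|\le1$ and $\|y-y_k\|\le2\delta$. By Lemma 2.1, $Ay$ contains an element of norm at most $2V^{-1/2}$. Hence $a_k\le3\varepsilon$ by (3.2).

At most $1+4/\delta$ pieces remain. Each of them, without its last index, satisfies $\sum(\alpha_k+r_k^2)\le V+2$. By Remark 2.2 they consist of a bounded number of short blocks and single indices, so their contribution has nonpositive upper limit. Thus $\limsup\sum_I\alpha_ka_k\le6\varepsilon$, which proves the extension.

By (2.1), the numbers $s_k:=\|x_k\|^2$ satisfy
$$s_{k+1}\le(1-\alpha_k)s_k+2\alpha_k(a_k+\kappa(2\alpha_k)).$$
For large $n$, let $m$ be the largest index with $\sum_{k=m}^{n-1}\alpha_k\ge1$. This sum is at most $2$, and $m\to\infty$ with $n$. The extension gives $s_n\le s_k+o(1)$ uniformly for $m\le k<n$, and then
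$$s_n\le s_m-\sum_{k=m}^{n-1}\alpha_ks_k+o(1)\le s_m-s_n+o(1).$$
So $2\limsup s_n\le\limsup s_n$, and $s_n\to0$. $\square$

We now build test families from the iterates. Let $\psi\ge0$ be a $C^2$ function on $\mathbb R$, supported in $[0,1]$, with $\int\psi=1$. For a short block $I$, set
$$G_I(s):=\sum_{k\in I}r_k\psi(t_{k-1}-s)\,a_k .$$
Let $\mathcal G$ consist of all translates of all the $G_I$.

**Lemma 3.2.** *The family $\mathcal G$ is uniformly bounded, uniformly Lipschitz, and satisfies (T2).*

**Proof.** The letter $B$ denotes constants depending only on $\psi$. Since $r_k\le1$ on a short block,
$$\sum\{r_k:k\in I,\ s\le t_{k-1}\le s+\ell\}\le\ell+1.\tag{3.4}$$
This gives the first two assertions. To prove (T2), we compare the iterates with an orbit that receives small random impulses.

*Step 1: a comparison inequality.* Let $I$ be short, $m:=\min I$, and
$$\Phi(s,z):=\sum_{k\in I}r_k\psi(t_{k-1}-s)\,d_k(z).$$
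Let $\|z\|\le1$, $0<h\le1$ and $z^+:=J_hz$. By accretivity,
$$\Big\langle\frac{x_k-y_k}{r_k}-\frac{z-z^+}h,\ J(y_k-z^+)\Big\rangle\ge0 .$$
With (2.1) and (3.1) this yields
$$r_k\big(d_k(z^+)-d_k(z)\big)\le h\big(d_{k-1}(z^+)-d_k(z^+)+8\alpha_{k-1}\big).$$
We multiply by $\psi(t_{k-1}-s)$ and sum over $I$. Summation by parts gives
$$\sum_I\psi(t_{k-1}-s)\big(d_{k-1}(z^+)-d_k(z^+)\big)\le4\psi(t_{m-1}-s)+\sum_I\big(\psi(t_k-s)-\psi(t_{k-1}-s)\big)d_k(z^+).$$
Taylor's formula and (3.4) give
$$\Phi(s+h,z^+)-\Phi(s,z^+)\le-h\sum_Ir_k\psi'(t_{k-1}-s)\,d_k(z^+)+Bh^2 .$$
When these estimates are added, the first-order terms cancel, and we obtain
$$\Phi(s+h,J_hz)\le\Phi(s,z)+h\,e_I(s)+Bh^2,\tag{3.5}$$
where
$$e_I(s):=4\psi(t_{m-1}-s)+8\sum_I\alpha_{k-1}\psi(t_{k-1}-s)+4\sum_Ir_k\int_{t_{k-1}}^{t_k}|\psi''(t-s)|\,dt .$$
Any bounded $\chi$ supported in $[0,1]$ satisfies $h\sum_{l\in\mathbb Z}|\chi(t-lh)|\le2\|\chi\|_\infty$. Since $\sum_I\alpha_{k-1}\le2$ and $\sum_Ir_k^2\le1$, it follows that
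$$h\sum_{l\in\mathbb Z}e_I(s+lh)\le B.\tag{3.6}$$

*Step 2: the random orbit.* Fix $L>0$ and $\delta\in(0,1/2]$, and take $N$ so large that $\sigma:=L/N\le\delta$. A schedule takes finitely many values, so we can choose $h\le1/N$ with $h(\tau_N-\tau_1+1)\le1$ for every outcome. Rounding each $\tau_i$ down to $h\mathbb Z$ changes the sums in $R_N(\mathcal G)$ by at most $B$. We assume this has been done. Define
$$z_1:=0,\qquad z_i':=z_i+\sigma\xi_iu,\qquad z_{i+1}:=(J_h)^{(\tau_{i+1}-\tau_i)/h}z_i' .$$
Then $z_i$ depends only on $\xi_1,\dots,\xi_{i-1}$. As long as $\|z_i\|\le\delta$, (2.1) gives
$$\|z_{i+1}\|^2\le\|z_i'\|^2\le\|z_i\|^2+2\sigma\xi_i\langle u,Jz_i\rangle+2\sigma\kappa(\sigma).$$
Stopping at the first $i$ with $\|z_i\|>\delta$ and taking expectations, we find
$$\mathbb P\Big(\max_{i\le N}\|z_i\|>\delta\Big)\le2L\kappa(\sigma)/\delta^2 .$$
This event depends neither on $I$ nor on $s$. Outside it the whole orbit has norm at most $2\delta\le1$, and by (2.1),
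$$d_k(z_i')-d_k(z_i)\le-2\sigma\xi_ia_k+2\sigma\kappa(2\delta).$$
Use this inequality at the impulses and (3.5) between them. The accumulated errors from (3.5) are at most $B$, by (3.6) and the choice of $h$. Hence, for all $I$ and $s$ simultaneously,
$$0\le\Phi(s+\tau_N,z_N')\le B-2\sigma\sum_{i=1}^N\xi_iG_I(s+\tau_i)+BL\kappa(2\delta).$$
The impulses $-\sigma\xi_iu$ give the same bound for the opposite sum, outside an event whose probability has the same bound. Therefore
$$\frac{R_N(\mathcal G)}N\le B\Big(\frac1L+\kappa(2\delta)+\frac{L\kappa(L/N)}{\delta^2}+\frac1N\Big).$$
Let $N\to\infty$, and then $L\to\infty$ and $\delta\to0$. $\square$

**Lemma 3.3.** *If (P) holds, then $\limsup_{I\to\infty}\sum_{k\in I}\alpha_kG_I(t_k)\le0$ along short blocks.*

**Proof.** Apply (3.2) with $y=y_k$ and $v=(x_k-y_k)/r_k$. By (2.1) and (3.1),
$$r_ka_k\le\varepsilon r_k+\tfrac\lambda2\big(d_{k-1}(z)-d_k(z)+8\alpha_{k-1}\big).$$
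Hence $\sum r_ka_k\le\varepsilon\sum r_k+10\lambda$ on every short block.

For $T\ge1$ we have $TG_I^T(s)=\sum_Ic_kr_ka_k$ with $c_k\in[0,1]$. Here $c_k=1$ if $t_{k-1}\in[s+1,s+T]$, and $c_k=0$ if $t_{k-1}\notin[s,s+T+1]$. By (3.4),
$$TG_I^T(s)\le\varepsilon T+10\lambda+4 .$$
So $G_I^T\le2\varepsilon$ for a suitable $T$ independent of $I$. By Lemma 3.2, Remark 2.3 and (P), $\sum_I\alpha_k(G_I-G_I^T)(t_k)\to0$. The upper limit is thus at most $2\varepsilon$. $\square$

**Theorem 3.4.** *Assume (H1)–(H3) and (P). Then the sequence (1.1) converges strongly to $\bar x$ for every $x_0\in E$.*

**Proof.** We verify (3.3) by comparing $a_k$ with $G_I(t_k)$. Condition (P), applied to the translates of the cosine, gives
$$\mu_I:=\sup_t\sum\{\alpha_k:k\in I,\ t\le t_k\le t+1\}\to0$$
along short blocks. Here we use that sub-blocks of short blocks are short and that $\cos\ge1/2$ on $[0,1]$.

Fix $\varepsilon\in(0,1]$, and take $\sigma\in(0,1]$ with $\kappa(\sigma)\le\varepsilon$. Since $\sigma u\in E$, hypothesis (H3) provides $w$ and $v\in Aw$ with $\|w-\sigma u\|\le\sigma\varepsilon$. Choose $\eta>0$ with $2\eta(1+\|v\|)\le\sigma\varepsilon$. Then choose $\psi$ supported in $[0,\eta]$, and $\theta\in(0,\eta^2]$ with $\theta\|\psi'\|_\infty\le\varepsilon$.

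Let $I$ be short, and put
$$b_l:=r_l^2+\alpha_{l-1}+(\|x_l\|^2-\|y_l\|^2),\qquad I_k:=\{l\in I:l>k,\ t_{l-1}\le t_k+\eta\}.$$
The three terms of $b_l$ are nonnegative, and $\sum_Ib_l\le20$ by (3.1). Call $k\in I$ *good* if $t_k+\eta\le t_{\max I}$ and $\sum_{l\in I_k}b_l\le\theta$. Since $\sum_k\alpha_k\sum_{l\in I_k}b_l\le20\mu_I$, the sum of $\alpha_k$ over the other indices is at most $(1+20/\theta)\mu_I$, which tends to $0$.

Let $k$ be good and $l\in I_k$. Then $t_l-t_k\le2\eta$, and repeated use of (2.2) gives
$$\|y_l-w\|\le\|y_k-w\|+2\theta+2\eta\|v\|\le\|y_k-w\|+\sigma\varepsilon .$$
Consequently $d_l(\sigma u)\le d_k(\sigma u)+12\sigma\varepsilon$. By (3.1), also $d_k(0)\le d_l(0)+8\theta\le d_l(0)+4\sigma\varepsilon$. Now (2.1) yields
$$2\sigma a_k\le d_k(0)-d_k(\sigma u)+2\sigma\varepsilon\le d_l(0)-d_l(\sigma u)+18\sigma\varepsilon\le2\sigma a_l+18\sigma\varepsilon .$$
Thus $a_l\ge a_k-9\varepsilon$.

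The intervals $[t_{l-1},t_l]$, $l\in I_k$, cover $[t_k,t_k+\eta]$. Hence
$$\Big|\sum_{l\in I_k}r_l\psi(t_{l-1}-t_k)-1\Big|\le\|\psi'\|_\infty\sum_{l\in I_k}r_l^2\le\varepsilon .$$
Only the indices of $I_k$ contribute to $G_I(t_k)$, so $G_I(t_k)\ge a_k-19\varepsilon$ for every good $k$. Since the $G_I$ are uniformly bounded, Lemma 3.3 gives $\limsup\sum_I\alpha_ka_k\le19\varepsilon$. So (3.3) holds, and Lemma 3.1 applies. $\square$

**Corollary 3.5.** *Assume only (H1) and (H2). If $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_n/r_n^2\to0$, then (P) holds and (1.1) converges strongly to $\bar x$.*

**Proof.** Here $\alpha(I)\to0$ along short blocks, so (P) and (3.3) are immediate. Lemma 3.1 does not use (H3). $\square$

By Remark 2.1, this special case contains Theorems 3.1 and 3.6 of [10].

## 4. Necessity of the condition

We now turn a test family into an accretive operator. Let $\mathcal F$ be a test family with constant $M$. Define $e_\tau\in\ell^\infty(\mathcal F)$ by $e_\tau(f):=f(\tau)$, and let $Y$ be the closed linear span of the $e_\tau$, with the supremum norm $\|\cdot\|$. Then $\|e_\tau\|\le M$ and $\|e_\tau-e_{\tau'}\|\le M|\tau-\tau'|$. So $Y$ is separable. By translation invariance, $S(t)e_\tau:=e_{\tau-t}$ defines a strongly continuous group of linear isometries of $Y$.

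The next proof adapts the martingale renorming method of Pisier [12]. The ordering of the schedules is what keeps $S(t)$ nonexpansive for $t\ge0$.

**Lemma 4.1.** *The space $Y$ has an equivalent uniformly Gâteaux differentiable norm $|\cdot|$ such that $|S(t)y|\le|y|$ for all $t\ge0$ and $y\in Y$.*

**Proof.** Write $\Delta_eF(y):=\frac12(F(y+e)+F(y-e))-F(y)$. For convex $F$ this is a convex, even function of $e$ which vanishes at $0$. Call $F:Y\to\mathbb R$ *adapted* if it is convex, even, $1$-Lipschitz, and $F\circ S(t)\le F$ for $t\ge0$.

For $q\in\mathbb R$ let
$$V_n^q(y):=\sup\ \mathbb E\Big\|y+\sum_{i=1}^n\xi_ie_{\tau_i}\Big\|,$$
the supremum being over schedules with $\tau_1\ge q$. This function is adapted. For evenness, reverse all signs. For the last property, replace $\tau_i$ by $\tau_i+t$. Moreover,
$$\|y\|\le V^q_n(y)\le\|y\|+R_n(\mathcal F),\qquad\Delta_{e_q}V_n^q\le V^q_{n+1}-V^q_n .$$
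The lower bound is Jensen's inequality. The last inequality follows by starting a schedule at time $q$ and continuing with one of two given schedules, according to the first sign.

Let $(q_p)_{p\ge1}$ list each rational number infinitely often. By (T2), choose $N_p$ with $R_{N_p}(\mathcal F)\le N_p/p$. Put $\sigma_p:=2^{-p}/(MN_p)$ and
$$W_p(y):=\frac{\sigma_p}{N_p}\sum_{n=0}^{N_p-1}V_n^{q_p}(y/\sigma_p).$$
Then $W_p$ is adapted and $\|y\|\le W_p(y)\le\|y\|+2^{-p}$. By telescoping, $\Delta_{\sigma_pe_{q_p}}W_p\le\sigma_p/p$.

Let $U(y):=\inf\sum_{p\ge1}W_p(y_p)$, over all decompositions $y=\sum y_p$ with finitely many nonzero terms. The function $U$ is adapted, and $\|y\|\le U(y)\le\|y\|+1$. Perturbing only the $p$th term of a decomposition, and then using convexity, we get
$$\Delta_{se_{q_p}}U\le s/p\qquad(0\le s\le\sigma_p).\tag{4.1}$$

Finally, set
$$|y|:=\inf_{\rho>0}\rho\big(1+U(y/\rho)^2\big).$$
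The expression under the infimum is jointly convex and positively homogeneous in $(\rho,y)$, and it is even in $y$. The bounds on $U$ give $2\|y\|\le|y|\le5\|y\|$. So $|\cdot|$ is an equivalent norm, and $|S(t)y|\le|y|$ for $t\ge0$.

Let $|y|=1$, and consider any $\rho$ with $\rho(1+U(y/\rho)^2)\le2$. Then $\rho\ge\|y\|^2/2\ge1/50$ and $U(y/\rho)\le10$. Let $e:=e_{q_p}$, $0<s\le\sigma_p/50$ and $U_\pm:=U((y\pm se)/\rho)$. By (4.1) and the Lipschitz property,
$$\frac{U_+^2+U_-^2}2=\Big(\frac{U_++U_-}2\Big)^2+\Big(\frac{U_+-U_-}2\Big)^2\le\Big(U(y/\rho)+\frac s{\rho p}\Big)^2+\Big(\frac{Ms}\rho\Big)^2 .$$
Add $1$, multiply by $\rho$ and take the infimum over these $\rho$. This gives
$$\tfrac12(|y+se|+|y-se|)-1\le20s/p+100M^2s^2 .$$
Each rational occurs with arbitrarily large $p$. Hence
$$\lim_{s\downarrow0}\ \sup_{|y|=1}\frac{|y+se|+|y-se|-2}s=0$$
for $e=e_q$ with $q$ rational. By convexity and the triangle inequality, the vectors $e$ with this property form a closed subspace, which is therefore $Y$. This is uniform Gâteaux differentiability. $\square$

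**Theorem 4.2.** *For $(\alpha_n)\subset[0,1)$ and $(r_n)\subset(0,\infty)$, the following are equivalent.*

1. *Condition (P) holds.*
2. *For all data satisfying (H1)–(H3) and all $x_0\in E$, the sequence (1.1) converges strongly to $\bar x$.*
3. *The same holds for those data in which $X$ is separable, $A$ is linear and densely defined, and $C$ is constant.*

**Proof.** Theorem 3.4 gives (1)$\Rightarrow$(2), and (2)$\Rightarrow$(3) is trivial.

Assume (3), and first take $X=\mathbb R$. With $A=\mathrm{Id}$, $C\equiv1$ and $x_0=0$ we get $\alpha_n\le x_{n+1}\to0$. With $A=0$, $C\equiv0$ and $x_0=1$ we get $\prod(1-\alpha_n)=0$, so $\sum\alpha_n=\infty$.

Now let $\mathcal F$ be a test family. Let $X=E$ be the space $Y$ with the norm of Lemma 4.1, let $-A$ be the generator of $(S(t))_{t\ge0}$, and let $C\equiv e_0$. Then $A$ is linear, densely defined and m-accretive, with
$$J_r=\int_0^\infty r^{-1}e^{-t/r}S(t)\,dt .$$
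Integration by parts and (T1) give $\|J_\lambda e_0\|\le M/\lambda$. So (H1)–(H3) hold with $\bar x=0$, and therefore $x_n\to0$.

Let $I=\{m,\dots,n\}$ satisfy $\sum_I(\alpha_k+r_k^2)\le\theta$. With $\Pi_k:=\prod_{l=k+1}^n(1-\alpha_l)J_{r_l}$, we have
$$x_{n+1}=\Pi_{m-1}x_m+\sum_{k\in I}\alpha_k\Pi_ke_0 .$$
Moreover $\prod_{l=k+1}^nJ_{r_l}=\mathbb E\,S(\zeta)$, where $\zeta$ is a sum of independent exponential variables with means $r_{k+1},\dots,r_n$. It has mean $t_n-t_k$ and variance at most $\theta$. Thus $\|\Pi_ke_0-e_{t_k-t_n}\|\le M(\theta+\sqrt\theta)$, and
$$\sup_{f\in\mathcal F}\Big|\sum_I\alpha_kf(t_k)\Big|=\Big\|\sum_I\alpha_ke_{t_k-t_n}\Big\|\le\|x_{n+1}\|+\|x_m\|+M(\theta+\sqrt\theta)\,\alpha(I).$$
Split an arbitrary short block as in Remark 2.2 and add these estimates. Since $x_n\to0$ and $\alpha_n\to0$, the upper limit in (P) is at most $M(\theta+\sqrt\theta)$. Let $\theta\to0$. $\square$

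## 5. An application to sparse parameters

We finish with parameters for which $C$ is applied only at rare random steps. We need a covering estimate, proved by the induction used for sequential covers in [13].

**Lemma 5.1.** *Let $\mathcal F$ be a test family with $M=1$, let $K\ge1$ be an integer, and put $\Gamma:=K^{-1}\mathbb Z\cap[-1,1]$. There is an integer $d\ge0$ with the following property. For every $\ell$ there is a set of at most $(2K\ell+1)^d$ words in $\Gamma^\ell$ such that each vector $(f(i/K))_{i=1}^\ell$, $f\in\mathcal F$, is within $1/K$ of one of them in the maximum norm.*

**Proof.** For $\mathcal V\subset\mathcal F$ and an integer $i$, say that $(\mathcal V,i)$ *has depth $0$* if $\mathcal V\neq\emptyset$. Say that it *has depth $N+1$* if, for some $i'\ge i$ and $c\in\mathbb R$, both pairs
$$\big(\{f\in\mathcal V:\pm(f(i'/K)-c)\ge1/(2K)\},\ i'\big)$$
have depth $N$. Depth is preserved when $\mathcal V$ is enlarged or $i$ is decreased.

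Suppose that $(\mathcal F,1)$ has depth $N$. We obtain a schedule and numbers $c_j=c_j(\xi_1,\dots,\xi_{j-1})$ such that, for each outcome, some $f$ satisfies $\xi_j(f(\tau_j)-c_j)\ge1/(2K)$ for all $j$. Thus $R_N(\mathcal F)\ge N/(2K)$. By (T2), there is $d$ such that $(\mathcal F,1)$ does not have depth $d+1$.

We show by induction on $\ell$, for all $d$ at once, that if $(\mathcal V,i)$ does not have depth $d+1$, then $(2K\ell+1)^d$ words suffice for $\mathcal V$ on the $\ell$ coordinates starting at $i$. The case $\ell=0$ is trivial. For $\ell\ge1$ put $b:=2K(\ell-1)+1$. Partition $\mathcal V$ according to which of the $2K$ intervals determined by $\Gamma$ contains $f(i/K)$.

The parts that have depth $d$ at $i$ lie in at most two adjacent intervals. One letter therefore serves their union at coordinate $i$, and $b^d$ words suffice for this union. Every other part is empty if $d=0$, and needs at most $b^{d-1}$ words if $d\ge1$. In the latter case $b^d+2Kb^{d-1}\le(b+2K)^d$. $\square$

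**Theorem 5.2.** *Let $r_n:=(n+1)^{-1/2}$. Let $p_n\in[1/(n+1),1]$ satisfy $p_n=n^{-\gamma+o(1)}$, where $0\le\gamma<1$. Let the $\alpha_n$ be independent, equal to $1/(2(n+1)p_n)$ with probability $p_n$ and to $0$ otherwise. Then, almost surely:*

(a) *$\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\sum_{k\in I}\alpha_ke^{\mathrm i\omega t_k}\to0$ along short blocks, uniformly for $\omega$ in compact subsets of $(0,\infty)$;*

(b) *the method (1.1) converges strongly to $\bar x$ for all data satisfying (H1)–(H3) if and only if $\gamma\le1/2$.*

**Proof.** For large $m$, a short block starting at $m$ lies in $[m,3m]$, and there $t_k\le4\sqrt m$. Put $\bar\alpha_k:=\mathbb E\alpha_k=r_k^2/2$. If $f$ obeys the bounds in (T1), then $|\sum r_kf(t_k)|\le2M$ on every short block. Abel summation gives, for short $I$,
$$\Big|\sum_I\bar\alpha_kf(t_k)\Big|\le Mr_{\min I}\to0.\tag{5.1}$$

On $[m,3m]$ we have $\alpha_k\le m^{\gamma-1+o(1)}$ and $\sum\bar\alpha_k\le1$. For fixed $\varepsilon>0$, a block $I\subset[m,3m]$ and numbers $|g_k|\le1$, Bernstein's inequality gives
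$$\mathbb P\Big(\Big|\sum_I(\alpha_k-\bar\alpha_k)g_k\Big|>\varepsilon\Big)\le2\exp(-m^{1-\gamma+o(1)}).$$
Let $\mathcal N_m$ be deterministic sets of such vectors $g$, with $\log|\mathcal N_m|=O(m^c)$ for some $c<1-\gamma$. By the Borel–Cantelli lemma, almost surely
$$\max_{g\in\mathcal N_m}\ \max_{I\subset[m,3m]}\Big|\sum_I(\alpha_k-\bar\alpha_k)g_k\Big|\to0,\tag{5.2}$$
the inner maximum being over blocks.

*Proof of* (a). Clearly $\alpha_n\to0$, and $g\equiv1$ in (5.2) gives $\sum\alpha_n=\infty$. Next apply (5.2) to $\cos\omega t_k$ and $\sin\omega t_k$ with $\omega\in m^{-1}\mathbb Z\cap[0,m]$. Rounding $\omega$ to this grid changes the phases by $O(m^{-1/2})$. Together with (5.1), this proves (a).

For (b), it suffices by Theorem 4.2 to decide whether (P) holds.

*The case $\gamma\le1/2$.* Fix $K$ and $d$, and put $\ell:=\lceil m^{1/(2d+4)}\rceil$. Cover $K^{-1}\mathbb Z\cap[0,4\sqrt m]$ by $O(\sqrt m/\ell)$ disjoint runs of $\ell$ consecutive grid points. Choose a dictionary of at most $(2K\ell+1)^d$ words in $\Gamma^\ell$, and assign one of its words to each run. Let $g_k$ be the letter at $\lfloor Kt_k\rfloor/K$.

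Let $\mathcal N_m$ be the set of all vectors so obtained, from all dictionaries. It is deterministic, and
$$\log|\mathcal N_m|=O\big(\ell^{d+1}+\sqrt m\,\ell^{-1}\log\ell\big)=O(m^c)$$
for some $c<1/2\le1-\gamma$. So almost surely (5.2) holds for all pairs $(K,d)$ at once.

On this event let $\mathcal F$ be any test family, scaled so that $M=1$. Given $K$, take $d$ from Lemma 5.1. By translation invariance, each $(f(t_k))_{m\le k\le3m}$ is within $2/K$ of a member of $\mathcal N_m$. By (5.1) and (5.2), the upper limit in (P) is at most $4/K$. Hence (P) holds.

*The case $\gamma>1/2$.* Let $\Lambda:=\{\lfloor t_n\rfloor:\alpha_n>0\}$. Since $t_n\sim2\sqrt n$, the independent events $\{j\in\Lambda\}$ have probabilities $O(j^{-\beta})$, where $0<\beta<2\gamma-1$ is fixed. Choose an integer $\nu>2/\beta$.

Consider pairs of $\nu$-element sets $F\subset\{1,2,\dots\}$ and $H\subset\{0,1,\dots\}$ whose $\nu^2$ sums are distinct and belong to $\Lambda$. Since $a+b\ge\sqrt{a(1+b)}$ for $a\ge1$ and $b\ge0$, the expected number of such pairs is at most a constant times $(\sum_aa^{-\nu\beta/2})^{2\nu}<\infty$. So almost surely no such pair remains after finitely many points are deleted from $\Lambda$. We delete them. Then
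$$\#\{a\in\mathbb Z:a+H\subset\Lambda\}<\nu^3\quad\text{whenever }H\subset\mathbb Z,\ \#H=\nu.\tag{5.3}$$
Otherwise, translating so that $\min H=0$, we could choose greedily $\nu$ such integers $a$ with differences outside $H-H$. They would form a forbidden set $F$.

Let $\phi$ be the continuous function equal to $1$ on $[0,1]$, zero outside $[-1,2]$, and affine on the two remaining intervals. Put $g(t):=\sum_{j\in\Lambda}\phi(t-j)$. This function is bounded and Lipschitz. We show that its translates satisfy (T2).

Given a schedule, put $j_i:=\lfloor\tau_i\rfloor$. For $a\in\mathbb Z$ and $\theta\in[0,1)$,
$$g(\tau_i+a+\theta)=\sum_{b=-1}^2\mathbf 1_\Lambda(a+b+j_i)\,\phi(\tau_i-j_i+\theta-b).$$
Rounding $\theta$ down to $N^{-1}\mathbb Z$ changes the signed sums by $O(1)$.

Encode a sequence $(\mathbf 1_\Lambda(a+j_i))_{i\le N}$ as follows. Mark the first occurrences of the first $\nu$ distinct values $j_i$ with $a+j_i\in\Lambda$, or of all such values if there are fewer. If there are $\nu$ marks, also record the position of $a$ among the integers allowed by (5.3) for the marked values. There are at most $\nu^3(N+1)^\nu$ codes.

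A fixed code determines the $i$th term from $j_1,\dots,j_i$. Until $\nu$ marks have been passed, the term is $1$ exactly when $j_i$ equals a value marked at an index at most $i$. After that $a$ is known, and we output $0$ if the code names no integer. Each code, together with $b$ and the rounded $\theta$, therefore yields a martingale with increments bounded by $1$. The number of these martingales is polynomial in $N$. By Azuma's inequality, $R_N=O(\sqrt{N\log N})$, which proves (T2).

Take $T:=4\nu$. By Remark 2.3, the translates of $f:=g-g^T$ form a test family. By (5.3), every sufficiently remote interval of length $T+3$ contains fewer than $\nu$ points of $\Lambda$. Hence $g^T(t)\le2\nu/T=1/2$ for large $t$. It follows that $f(t_k)\ge1/2$ for all large $k$ with $\alpha_k>0$.

On $I=\{m,\dots,\lfloor3m/2\rfloor\}$ we have $\sum r_k^2\to\log\frac32$ and, by (5.2), $\alpha(I)\to\frac12\log\frac32$. These blocks are eventually short, and $\sum_I\alpha_kf(t_k)\ge\alpha(I)/2$. So (P) fails. $\square$

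**Remark 5.1.** The convergent range includes $p_n\sim n^{-1/2}/\log n$, for which the expected number of applications of $C$ per unit of the time $t_n$ tends to zero. For $1/2<\gamma<1$, the exponential sums in (a) vanish in the limit, yet by Theorem 4.2 the method fails on some linear problem satisfying (H1)–(H3).
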